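# Converse theorems for non-cooperative distributed model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-cooperative distributed model predictive control, each subsystem minimizes a cost of its own trajectory against the predictions last announced by its neighbors. We determine when such a scheme, with a finite-step small-gain terminal inequality, can be recursively feasible and locally exponentially stable in both the plant state and the predictions. We consider constrained, continuously differentiable networks whose isolated subsystems have controllable linearizations. Let $(A,B)$ be the linearized network and $E$ the coupling part of $A$. Suppose that the coupling graph is strongly connected, the terminal self-gains are positive, and the horizon exceeds twice the state dimension. With one exchange per sample, periodically switched local quadratic costs can stabilize the scheme if and only if both $(A,B)$ and $(E,B)$ are stabilizable. Choosing the plans centrally cannot improve the infimal decay rate. With two exchanges, the condition on $(E,B)$ disappears. For control-affine networks with prescribed quadratic stage costs, we also give a finite-dimensional necessary and sufficient test for stability uniformly in the horizon. The terminal gains do not enter this test. An open-loop deadbeat example shows that the finite-step small-gain condition can hold while the predictions diverge for every cost and every horizon of at least two steps.

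## I. Introduction

Distributed model predictive control (DMPC) divides the online optimization for a network of coupled subsystems among local controllers [2]. In its lightest form, each controller uses only its own model and minimizes a cost of its own trajectory. It does so once per sample, treating its neighbors' announced trajectories as given. These announcements are generally wrong, because the neighbors are reoptimizing at the same moment.

Noroozi and Sharifi [1] proposed to base such a scheme on finite-step Lyapunov theory [3], [4]. The attraction is a converse theorem: every globally exponentially stable network satisfies a small-gain condition over sufficiently many steps. They impose the corresponding inequality at the end of each local horizon. Their guarantees are conditional. Recursive feasibility requires two online tests to succeed at every sample, and convergence requires a mismatch bound to tend to zero. This leaves open whether the distributed scheme inherits the non-conservativeness that motivates it.

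Earlier analyses of non-iterative DMPC give sufficient conditions. They use contraction or Lyapunov constraints [5], [6], limit the revision of announced trajectories [7], or rely on tubes and contracts [8], [9]. Non-cooperative optimization is known to be capable of destabilizing a plant [10, Ch. 6]. The usual remedies are a common objective [11] or a distributed solver for the centralized problem [12], [13]. We know of no previous characterization of the networks that the non-cooperative architecture itself can stabilize.

The contributions are as follows. The stability results are local and assume controllable linearizations of the isolated subsystems.

1. We identify every nonzero mode of the prediction exchange that no choice of inputs can move. With one exchange per sample, these include the uncontrollable modes of $(E,B)$, however long the horizon.
2. For strongly connected networks and horizons above twice the state dimension, we prove that these modes are the only obstruction (Theorem 1). Periodic local quadratic costs attain every decay rate above the resulting limit. If the terminal self-gains are positive, two exchanges per sample therefore suffice whenever the linearized network is stabilizable.
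3. For control-affine networks with prescribed quadratic stage costs and one exchange, we characterize feasibility and stability with horizon-independent constants (Theorem 2).

The construction behind Theorem 1 belongs to the tradition of removing decentralized fixed modes [14] by periodic feedback [15], [16]. Here, however, the controllers have no additional internal state, and every message must be a trajectory of the sender's model. We borrow from Artstein and Weiss [17] the device of annihilating one vector at a time. The triangular structure in Lemma 1 is familiar from waveform relaxation [18]. Theorem 2 adapts the normal-mode analysis of difference schemes and finite sections [19], [20].

Sections II and III specify the network and the scheme. Section IV proves the converse theorem, and Section V treats prescribed costs. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

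### A. Notation

The norm $\|\cdot\|$ is Euclidean, and finite sequences are identified with stacked vectors. The spectral radius is $\rho(\cdot)$.

A number $\lambda$ is an *uncontrollable eigenvalue* of $(F,G)$ if $v^\top F=\lambda v^\top$ and $v^\top G=0$ for some complex $v\neq0$. We write $\rho_{\rm u}(F,G)$ for the largest modulus of such a number, with $\max\emptyset=0$. This is the spectral radius of the map induced by $F$ on the quotient by the reachable subspace. The pair is stabilizable exactly when $\rho_{\rm u}(F,G)<1$.

Finitely many affine maps on a real affine space, none identically zero, are all nonzero at some common point. We call such a point *generic*.

### B. System description

Consider $\ell\ge2$ subsystems
$$
x_i(t+1)=g_i\big(x_i(t),x_{\mathcal N_i}(t),u_i(t)\big),\qquad x_i\in\mathcal X_i\subseteq\mathbb R^{n_i},\quad u_i\in\mathcal U_i\subseteq\mathbb R^{m_i},
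$$
where $\mathcal N_i$ is the set of neighbors of $i$. Put $n=\sum_i n_i$. Let $(A,B)$ be the linearization at the origin, with $B=\operatorname{blkdiag}(B_i)$, and write
$$
A=D+E,\qquad D=\operatorname{blkdiag}(A_{ii}).
$$
The *coupling graph* has an edge $j\to i$ when $i\ne j$ and $A_{ij}\neq0$. The following assumption holds throughout.

**Assumption 1.** Each $g_i$ is continuously differentiable and vanishes at the origin. The sets $\mathcal X_i,\mathcal U_i$ are closed neighborhoods of the origin. Each pair $(A_{ii},B_i)$ has no uncontrollable eigenvalue, and $B_i$ has full column rank.

## III. Distributed MPC with exchanged predictions

### A. Local optimal control problem

Fix a horizon $M\ge2$, functions $W_i(\xi)=\xi^\top Q_i\xi$ with $Q_i\succ0$, and gains $\gamma_{ij}\ge0$. The *packet*
$$
p=(p(0),\dots,p(M-1))\in\mathbb R^{nM}
$$
collects the announced trajectories. Its first entry $p(0)=x$ is the current state.

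**Problem 1.** Subsystem $i$ minimizes a cost $J_i(y_i,u_i)$ over *plans* $y_i=(y_i(l))_{l=0}^M$, $u_i=(u_i(l))_{l=0}^{M-1}$, subject to
$$
y_i(0)=x_i,\qquad y_i(l+1)=g_i\big(y_i(l),p_{\mathcal N_i}(l),u_i(l)\big), \tag{1}
$$
to $u_i(l)\in\mathcal U_i$ for $0\le l<M$, to $y_i(l)\in\mathcal X_i$ for $1\le l<M$, and to
$$
W_i(y_i(M))\le\max_j\gamma_{ij}W_j(x_j). \tag{2}
$$

### B. Communication and stability

Each sample consists of $\nu\ge1$ *rounds*. In a round, the subsystems solve Problem 1 in parallel and exchange the results.

- After a round that is not the last of its sample, the new packet is $(y(0),\dots,y(M-1))$.
- After the last round, $u(0)$ is applied, and the new packet is $(y(1),\dots,y(M))$.

Since $p(0)=x$, the next plant state is exactly $y(1)$. Feasibility therefore implies constraint satisfaction.

For $\nu=1$ and $J_i=\sum_{l<M}W_i(y_i(l))$, this is the scheme of [1] with linear gains and without tightening radii. Those radii have no effect on the inputs when $\mathcal X_i=\mathbb R^{n_i}$.

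A *planner* is any procedure that selects feasible plans for Problem 1. It may be nonlinear, centralized, and dependent on the whole history. Minimization with tightening radii is one example. We index rounds by a superscript $k$, so that round $k$ belongs to sample $t=\lfloor k/\nu\rfloor$.

**Definition 1.** A planner is *stable with rate* $\sigma\in(0,1)$ if there are $C,r>0$ such that every run with $\|p^0\|\le r$ remains feasible and satisfies
$$
\|p^k\|+\|u^k\|\le C\sigma^{\lfloor k/\nu\rfloor}\|p^0\|\qquad\text{for all }k\ge0.
$$
For a planner defined by costs, minimizers must exist, and the bound must hold for every selection of them.

This is internal stability of the plant together with the packets. It implies exponential decay of the prediction and reoptimization errors.

## IV. Feasibility and stability by choice of local costs

We distinguish two terminal conditions:

- **(T+)** $\gamma_{ii}>0$ for every $i$.
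- **(T0)** All $\gamma_{ij}=0$, and $\nu=1$.

The gains in (T+) may be arbitrarily small, so they can satisfy the cyclic small-gain condition. Under (T0), inequality (2) becomes $y(M)=0$. Define
$$
\rho_*=\begin{cases}
\max\{\rho_{\rm u}(A,B),\rho_{\rm u}(E,B)\},&\text{(T+)},\ \nu=1,\\[2pt]
\rho_{\rm u}(A,B),&\text{(T+)},\ \nu\ge2,\\[2pt]
\max\{|\beta|^{-1}:\alpha,\beta\in\mathbb C,\ \operatorname{rank}[\,I-\alpha D-\beta E,\ B\,]<n\},&\text{(T0)}.
\end{cases}
$$

### A. Modes that no planner can move

Linearizing (1) gives
$$
y(0)=p(0),\qquad y(l+1)=Dy(l)+Ep(l)+Bu(l). \tag{3}
$$
A *linear run* is a sequence of rounds governed by (3). Under (T+), its inputs are unrestricted. Under (T0), they must produce $y(M)=0$. For $M\ge n$, controllability shows that such inputs are a linear function of $p$ plus an arbitrary element of a fixed subspace.

In either case, the packet evolves over one sample as
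$$
p^+=\mathcal Ap+\mathcal Bs
$$
with a free input $s$. Let $\mathcal R$ be the reachable subspace of this system.

**Lemma 1.** We have $\rho_{\rm u}(\mathcal A,\mathcal B)=\rho_*$ for $M\ge2$ under (T+), and for $M\ge n+2$ under (T0).

*Proof.* A number $\lambda$ is uncontrollable exactly when some nonzero linear functional $\varphi$ satisfies $\varphi(p^+)=\lambda\varphi(p)$ for all packets and admissible inputs. It suffices to consider $\lambda\ne0$.

*Case (T+).* Use the packet coordinates $x=p(0)$ and
$$
e(l)=Ap(l)-p(l+1),\qquad 0\le l\le M-2.
$$
For $d(l)=y(l)-p(l)$, equation (3) gives $d(0)=0$ and
$$
d(l+1)=Dd(l)+e(l)+Bu(l),\qquad Ay(l)-y(l+1)=Ed(l)-Bu(l). \tag{4}
$$
The last round of a sample therefore acts by
$$
x^+=Ax+Bu(0),\qquad e^+(l)=Ed(l+1)-Bu(l+1). \tag{5}
$$
Functionals of $x$ alone give exactly the uncontrollable eigenvalues of $(A,B)$.

Let $\nu=1$. If $v^\top E=\lambda v^\top$ and $v^\top B=0$, then
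$$
v^\top e^+(0)=\lambda v^\top e(0). \tag{6}
$$
Conversely, let $\varphi=a^\top x+\sum_lv_l^\top e(l)$, with some $v_l\neq0$, and take the largest such $l$. Compare the coefficients of $u(l+1)$ and of $e(l)$ in $\varphi(p^+)=\lambda\varphi(p)$. They give $v_l^\top B=0$ and $v_l^\top E=\lambda v_l^\top$.

Let $\nu\ge2$, and set all inputs to zero. By (4), a round that is not last replaces $e(l)$ by $Ed(l)$, which depends only on $e(0),\dots,e(l-1)$. Together with (5), this shows that $\mathcal A$ is the direct sum of $A$ and a strictly block triangular matrix. Since $\lambda\ne0$, the functional $\varphi$ depends on $x$ alone.

*Case (T0).* Put $\beta=1/\lambda$ and $\varphi(p)=\sum_l\varphi_l^\top p(l)$. The expression $\varphi(p)-\beta\varphi(p^+)$ must be a linear combination of the equations (3), with $y(M)=0$ substituted. Eliminate $y(0)$, and let $v_0,\dots,v_{M-1}$ be the multipliers of the remaining equations. Comparing coefficients gives $\varphi_0^\top=v_0^\top A$, $\varphi_l^\top=v_l^\top E$ for $l\ge1$, and $v_l^\top B=0$ for all $l$, together with
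$$
v_0^\top(I-\beta A)=v_1^\top D,\qquad
v_l^\top(I-\beta E)=v_{l+1}^\top D\quad(1\le l\le M-2). \tag{7}
$$
If $\varphi=0$, then $v_l^\top=v_{l+1}^\top D$, and controllability forces every $v_l$ to vanish. Thus $\lambda$ is uncontrollable exactly when (7) has a nonzero solution in $\ker B^\top$.

Suppose that $v\neq0$ annihilates $[I-\alpha D-\beta E,\ B]$. Then $v_0=v$ and $v_l=(\alpha-\beta)\alpha^{l-1}v$ solve (7).

Conversely, take a nonzero solution. If $v_1=0$, all later $v_l$ vanish because $[D,\ B]$ has full row rank. Then $v_0$ gives a rank drop at $\alpha=\beta$.

If $v_1\ne0$, let $j\le n$ be the first index with $v_{j+1}\in\operatorname{span}(v_1,\dots,v_j)$. The linear map $v_l\mapsto v_{l+1}$ on this span has an eigenvector $v$, with eigenvalue $\alpha$. It satisfies $v^\top(I-\beta E)=\alpha v^\top D$ and $v^\top B=0$. Finally, no rank drop occurs at $\beta=0$, by Assumption 1. ∎

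### B. Removing all other modes by local rules

In this subsection, the coupling graph is strongly connected and $M\ge2n+1$. Under (T+), fix $c>0$ so small that $\|y_i(M)\|\le c\|x_i\|$ implies (2) for every $i$. Under (T0), put $c=0$.

The data entering the $i$th block of (3) are
$$
o_i=(x_i,w_i),\qquad w_i(l)=(Ep(l))_i.
$$
A *local rule* is a linear map $u_i=\Lambda_io_i$ whose plan satisfies $y_i(M)=\Theta_ix_i$ for all data, for some matrix with $\|\Theta_i\|\le c$.

Call subsystem $i$ *active* if $o_i\neq0$. Call a round *realizable* if every inactive subsystem has the zero plan and every subsystem satisfies $\|y_i(M)\|\le c\|x_i\|$.

**Lemma 2.** The plans of any one realizable round are produced by local rules.

*Proof.* Let $o_i^*$ and $(y_i^*,u_i^*)$ be the given data and plan. Take $\Theta_i=y_i^*(M)x_i^{*\top}/\|x_i^*\|^2$, or $\Theta_i=0$ if $x_i^*=0$. Controllability provides a linear map $\Lambda_i^0$ producing the terminal state $\Theta_ix_i$.

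If $o_i^*=0$, use $\Lambda_i^0$. Otherwise use
$$
\Lambda_i=\Lambda_i^0+(u_i^*-\Lambda_i^0o_i^*)\,o_i^{*\top}/\|o_i^*\|^2.
$$
The input $u_i^*-\Lambda_i^0o_i^*$ steers the isolated subsystem from zero to zero. The added term therefore changes no terminal state. ∎

A centralized steering input may call on inactive subsystems or violate the terminal bound. The next two lemmas remove these difficulties.

**Lemma 3 (Activation).** From every packet there is a linear run with realizable rounds and $y(M)=0$ throughout, such that one of the following holds:

- the run is zero after the first round;
- $x_i(t)\ne0$ for all $i$ and all $t\ge\ell$.

*Proof.* Give inactive subsystems the zero plan. If none is active initially, the first alternative holds.

For an active subsystem $i$, the plans with $y_i(M)=0$ form a nonempty affine space. By controllability and $M\ge2n+1$, the entry $y_i(1)$ is nonconstant on this space, and $y_i(n)$ takes every value in $\mathbb R^{n_i}$. A generic joint choice thus gives $y_i(1)\ne0$ for all active $i$, and $(Ey(n))_j\ne0$ for all their out-neighbors $j$. Make such a choice in every round.

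Since $y(n)$ is part of the next packet, out-neighbors of active subsystems are active in the next round. A subsystem active in the last round of a sample has nonzero state at all later samples. Some subsystem is active in the last round of sample $0$, and it reaches every other by a path of at most $\ell-1$ edges. The second alternative follows. ∎

**Lemma 4 (Carrier).** For every integer $L\ge2n$, there is a linear run from the zero packet such that:

1. $y(M)=0$ in every round, and the run is zero after sample $2n+L$;
2. $x_i(t)\ne0$ for all $i$ and $2n\le t\le L$;
3. every round from sample $2n$ onward is realizable.

*Proof.* We first let the subsystems agree on a nonzero network trajectory before it starts. Choose $h$ with $B_ih_i\ne0$ for all $i$. In indeterminates $z,\kappa$, expand
$$
\begin{aligned}
z^{-2n}\operatorname{adj}(zI-D-\kappa E)Bh&=\sum_{k,\tau}\delta_k(\tau)\kappa^kz^{-\tau},\\
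z^{-2n}\det(zI-D-\kappa E)\,h&=\sum_{k,\tau}\mu_k(\tau)\kappa^kz^{-\tau}.
\end{aligned}
$$
Only $0\le k\le n$ occur. Each $\delta_k$ is supported in $[n+1,2n]$, and each $\mu_k$ in $[n,2n]$. Put $Y_k=\sum_{j\le k}\delta_j$ and $U_k=\sum_{j\le k}\mu_j$. The adjugate identity gives
$$
Y_k(\tau+1)=DY_k(\tau)+EY_{k-1}(\tau)+BU_k(\tau).
$$
For $t=\lfloor k/\nu\rfloor$, set
$$
p^k(l)=Y_{k-1}(t+l),\qquad y^k(l)=Y_k(t+l),\qquad u^k(l)=U_k(t+l).
$$
We have $y^k(0)-p^k(0)=\delta_k(t)=0$, since either $k>n$ or $t\le n$. This is therefore a linear run from zero. Its terminal states vanish because $M>2n$. Its plant state is $x(t)=Y_n(t)$, and $Y_n(n+1)=Bh$.

Let $t_i\in[n+1,2n]$ be the last time at which the $i$th block of $Y_n$ is nonzero. Form a generic linear combination of the copies of this run delayed by $0,\dots,L$ samples.

For $t_i\le t\le t_i+L$, the copy delayed by $t-t_i$ has nonzero $i$th state. Hence the combination has $x_i(t)\ne0$ on this interval. For $t>t_i+L$, all copies have $y_i=0$, so $B_iu_i(l)=-w_i(l)$. Subsystem $i$ is then active or has the zero plan. These facts give all three properties. ∎

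**Proposition 1.** There is a sequence of local rules, covering $N=O(n^2M^2)$ samples, whose packet transition matrix $\Phi$ satisfies $\Phi\mathcal R=\{0\}$ and $\rho(\Phi)=\rho_*^N$.

*Proof.* We first steer any given $p\in\mathcal R$ to zero through realizable rounds. Follow Lemma 3 for $\ell+2n$ samples. Under its first alternative we are done. Otherwise, the packet is still in $\mathcal R$, so a linear run steers it to zero by time $T=\ell+2n+nM$. Continue with zero plans, and call the result the main run.

Add $\vartheta$ times the run of Lemma 4, with $L=T$ and delayed by $\ell$ samples. The sum is realizable for all sufficiently large $\vartheta$:

- For $t<\ell$, it coincides with the run of Lemma 3.
- For $\ell\le t<\ell+2n$, its terminal states vanish. Every $x_i(t)$ is nonzero except for finitely many $\vartheta$.
- For $\ell+2n\le t<T$, its terminal states are independent of $\vartheta$, while every $\|x_i(t)\|$ tends to infinity with $\vartheta$.
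- For $t\ge T$, it is a multiple of the carrier.

The sum reaches zero in $O(nM)$ samples. By Lemma 2, some sequence of local rules therefore annihilates $p$.

Over one sample, any local rules give a matrix of the form $\mathcal A+\mathcal BF$. Such a matrix preserves $\mathcal R$ and induces the same map as $\mathcal A$ on the quotient by $\mathcal R$.

Annihilate a nonzero vector of $\mathcal R$, then a nonzero vector in the resulting image of $\mathcal R$, and so on. Each stage lowers the dimension of the image, so at most $nM$ stages give $\Phi\mathcal R=\{0\}$. On the quotient, $\Phi$ acts as $\mathcal A^N$. Lemma 1 completes the proof. ∎

### C. The converse theorem

It remains to obtain the rules from costs. For a plan of subsystem $i$, define
$$
\omega_i(l)=y_i(l+1)-A_{ii}y_i(l)-B_iu_i(l).
$$
Given a local rule $\Lambda_i$ and $\varepsilon\in(0,1]$, set
$$
J_i(y_i,u_i)=\|u_i-\Lambda_i(y_i(0),\omega_i)\|^2+\varepsilon\|(y_i,u_i)\|^2. \tag{8}
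$$
This is a positive definite quadratic form in the subsystem's own trajectory.

**Lemma 5.** There is a constant $C$, independent of $\varepsilon$, with the following property. For each $\varepsilon$ and all sufficiently small $p$, Problem 1 with cost (8) has a minimizer. Every minimizer is within $C\sqrt\varepsilon\,\|p\|$ of the plan that $\Lambda_i$ produces in (3).

*Proof.* The terminal state in (1) is a $C^1$ function of $(p,u_i)$, with surjective $u_i$-derivative at the origin. The implicit function theorem gives a solution of (1) that ends at $\Theta_ix_i$ and is within $o(\|p\|)$ of the linear plan. For small $p$ it is feasible, and its cost is at most $C_1\varepsilon\|p\|^2$, with $C_1$ independent of $\varepsilon$.

The feasible set is closed and (8) is coercive, so minimizers exist. Each satisfies
$$
\|(y_i,u_i)\|^2\le C_1\|p\|^2,\qquad
\|u_i-\Lambda_i(x_i,\omega_i)\|^2\le C_1\varepsilon\|p\|^2.
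$$
The first bound and (1) give $\omega_i=w_i+o(\|p\|)$. The second then gives the claim for $u_i$. The claim for $y_i$ follows from the linear recursion defining $\omega_i$. ∎

**Theorem 1 (Converse theorem).** Let Assumption 1 and either (T+) or (T0) hold. Let the coupling graph be strongly connected, and let $M\ge2n+1$.

**(a)** If some planner is stable with rate $\sigma$, then $\sigma\ge\rho_*$.

**(b)** For every $\sigma\in(\rho_*,1)$, there are positive definite quadratic costs $J_i^k(y_i,u_i)$, periodic in the round index $k$, for which the scheme is stable with rate $\sigma$.

Under (T+), part (a) holds for every coupling graph and every $M\ge2$.

*Proof.* (a) Start the planner at $\epsilon p$ and divide its packets and plans by $\epsilon$. They are bounded in each round as $\epsilon\downarrow0$. A diagonal subsequence converges to a linear run from $p$ with $\|p^{\nu t}\|\le C\sigma^t\|p\|$.

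Let $\lambda$ be an uncontrollable eigenvalue of $(\mathcal A,\mathcal B)$, with functional $\varphi$, and choose a real $p$ with $\varphi(p)\ne0$. Since $\varphi(p^{\nu t})=\lambda^t\varphi(p)$, we obtain $|\lambda|\le\sigma$. Now apply Lemma 1.

(b) Repeat the rules of Proposition 1 periodically, and use the associated costs (8). Choose $j$ with $\|\Phi^j\|\le\frac12\sigma^{jN}$. Apply Lemma 5 to the finitely many rounds in $jN$ samples. For small $p^0$, all these problems have minimizers, all plans are $O(\|p^0\|)$, and
$$
\|p^{\nu jN}-\Phi^jp^0\|\le C_2\sqrt\varepsilon\,\|p^0\|,
$$
with $C_2$ independent of $\varepsilon$. Choose $\varepsilon$ so that $C_2\sqrt\varepsilon\le\frac12\sigma^{jN}$. On a small ball, the packet norm then contracts by $\sigma^{jN}$ every $jN$ samples. Iteration proves feasibility and the required bound. ∎

**Corollary 1.** Under the hypotheses of Theorem 1, stabilizing periodic local costs exist exactly when a stable planner exists. Under (T+), this happens:

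- for $\nu=1$, if and only if $(A,B)$ and $(E,B)$ are stabilizable;
- for $\nu\ge2$, if and only if $(A,B)$ is stabilizable.

**Remark 1.** For linear networks without state or input constraints, the proof of (b) gives global stability. In general, it does not estimate the region of attraction. The costs (8) are designed offline from the full linearization. They couple different stages of a subsystem's own trajectory and may be ill-conditioned.

## V. Prescribed stage costs and long horizons

In this section, $\nu=1$, each $g_i$ is affine in $u_i$, and
$$
J_i=\sum_{l=0}^{M-1}\big(W_i(y_i(l))+u_i(l)^\top R_iu_i(l)\big),\qquad R_i\succeq0. \tag{9}
$$
The choice in [1] is $R_i=0$. The coupling graph and the gains $\gamma_{ij}\ge0$ are arbitrary, and the gains are held fixed as $M$ varies. Constants denoted by $C$ are independent of $M$.

### A. A matrix pencil for the prediction exchange

Put $Q=\operatorname{blkdiag}(Q_i)$, $R=\operatorname{blkdiag}(R_i)$, and
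$$
S=B(R+B^\top QB)^{-1}B^\top,\qquad \Pi=I-SQ.
$$
For $\kappa\in\mathbb C$, define
$$
\mathcal L(\kappa)=\begin{bmatrix}I-\kappa\Pi E&S\\D^\top Q&D^\top\end{bmatrix},\qquad
\mathcal K=\begin{bmatrix}\Pi D&0\\0&I\end{bmatrix}.
$$

These matrices arise from minimizing $J=\sum_iJ_i$ subject to $y(l+1)=Dy(l)+Bu(l)+w(l)$, with both endpoints prescribed. The necessary and sufficient optimality conditions are
$$
Ru(l)+B^\top\psi(l+1)=0,\qquad \psi(l)=Qy(l)+D^\top\psi(l+1). \tag{10}
$$
Set $\eta=\psi-Qy$ and $\xi=(y,\eta)$. The first condition gives
$$
u(l)=-(R+B^\top QB)^{-1}B^\top\big(Q(Dy(l)+w(l))+\eta(l+1)\big). \tag{11}
$$
The dynamics and the second condition then become
$$
\mathcal L(0)\xi(l+1)-\mathcal K\xi(l)=(\Pi w(l),0). \tag{12}
$$

Suppose that $\det(z\mathcal L(\kappa)-\mathcal K)\ne0$ for $|z|=1$. The Weierstrass canonical form splits $\mathbb C^{2n}$ into deflating subspaces $\mathcal V_s\oplus\mathcal V_u$. They belong to the eigenvalues inside and outside the unit circle, with infinity counted as outside. The solutions of $\mathcal L(\kappa)\xi(l+1)=\mathcal K\xi(l)$ on the horizon are
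$$
\xi(l)=Z_s^l\xi_s+Z_u^{M-l}\xi_u,\qquad \xi_s\in\mathcal V_s,\quad \xi_u\in\mathcal V_u, \tag{13}
$$
where $Z_s,Z_u$ act on these subspaces and have spectral radius below one. All these objects depend continuously on $\kappa$. Write $\pi(y,\eta)=y$.

**Definition 2.** The number $\kappa$ is *regular* if:

- **(H1)** $\det(z\mathcal L(\kappa)-\mathcal K)\ne0$ for $|z|=1$;
- **(H2)** $\pi$ is injective on $\mathcal V_s$;
- **(H3)** $\pi$ is injective on $\mathcal V_u$.

The three conditions exclude modes in the interior, at the start, and at the end of the horizon. At a regular point, both subspaces have dimension $n$. The set of regular points is open.

**Lemma 6.** The point $\kappa=0$ is regular. Let $\Omega$ be a compact set of regular points on which $I-\kappa Z_s$ is invertible. There are $C,a>0$ such that, for all large $M$ and all $\kappa\in\Omega$, the problem
$$
\mathcal L(\kappa)\xi(l+1)-\mathcal K\xi(l)=f(l),\qquad y(0)-\kappa y(1)=b_0,\qquad y(M)=b_1 \tag{14}
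$$
has a unique solution, and
$$
\|\xi(l)\|\le C\Big(e^{-al}\|b_0\|+e^{-a(M-l)}\|b_1\|+\sum_je^{-a|l-j|}\|f(j)\|\Big). \tag{15}
$$

*Proof.* For $\kappa=0$, every homogeneous solution satisfies, by (10),
$$
y(l)^*\psi(l)-y(l+1)^*\psi(l+1)=y(l)^*Qy(l)+u(l)^*Ru(l).
$$
A failure of (H1) gives a nonzero solution $z^l\xi_0$ with $|z|=1$, for which the left side vanishes. A failure of (H2) or (H3) gives a nonzero decaying solution on a half-line with $y(0)=0$, for which the left sides sum to zero.

In each case $y\equiv0$, and hence $u\equiv0$. Then $B^\top\psi(l+1)=0$ and $\psi(l)=D^\top\psi(l+1)$ on an infinite interval. Controllability gives $\psi\equiv0$, a contradiction.

For $\kappa\in\Omega$, the inverse of $z\mathcal L(\kappa)-\mathcal K$ is analytic and uniformly bounded on a fixed annulus around the unit circle. Convolution with its exponentially decaying Laurent coefficients gives a particular solution of the difference equation.

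Add a solution (13) to meet the boundary conditions. The map from $(\xi_s,\xi_u)$ to its boundary values converges, uniformly on $\Omega$ as $M\to\infty$, to
$$
(\xi_s,\xi_u)\mapsto\big(\pi(I-\kappa Z_s)\xi_s,\ \pi\xi_u\big).
$$
This limit is uniformly invertible, which gives existence, uniqueness and (15). ∎

### B. Linearization uniformly in the horizon

Let $\zeta^0(p,\theta)$ be the plan minimizing $J$ subject to (3) and $y(M)=\theta$. Write the next packet that it produces as
$$
\mathcal T_Mp+\mathcal H_M\theta.
$$
By Lemma 6 at $\kappa=0$, the blocks of these matrices satisfy
$$
\|(\mathcal T_M)_{lj}\|\le Ce^{-a|l-j|},\qquad \|(\mathcal H_M)_l\|\le Ce^{-a(M-l)}. \tag{16}
$$

**Lemma 7.** For each $\epsilon>0$ there is $r'>0$ such that, for all large $M$ and $\|p\|\le r'$, the local problems with costs (9) have minimizers. Every joint minimizer $\zeta=(y,u)$, with $\theta=y(M)$, satisfies
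$$
\|\theta\|\le C\|p(0)\|,\qquad \|\zeta-\zeta^0(p,\theta)\|\le\epsilon\|p\|.
$$

*Proof.* The first bound follows from (2). Define
$$
\mathcal C\zeta=\big(y(0),\ (y(l+1)-Dy(l)-Bu(l))_l,\ y(M)\big).
$$
By (11), (12) and Lemma 6, the minimum-cost right inverse $\mathcal C^\dagger$ is bounded uniformly in $M$.

The nonlinear dynamics and endpoint conditions read $\mathcal C\zeta=b+\varrho(\zeta,p)$, where $b=(p(0),(Ep(l))_l,\theta)$. In particular, $\zeta^0=\mathcal C^\dagger b$. The remainder $\varrho$ acts stage by stage and vanishes at zero. Its Lipschitz constant on a ball tends to zero with the radius, uniformly in $M$. All estimates below are therefore uniform in $M$.

For any $\theta$ allowed by (2), the contraction principle gives a solution of $\zeta^1=\mathcal C^\dagger(b+\varrho(\zeta^1,p))$ with $\zeta^1=\zeta^0+o(\|p\|)$. It is feasible for small $p$, and its cost is $O(\|p\|^2)$.

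Any feasible plan of no greater cost has $\|y\|=O(\|p\|)$. It also has $\|u\|=O(\|p\|)$, since the dynamics are control-affine with injective input matrix near the origin. This sublevel set is compact, so minimizers exist.

Take a minimizer $\zeta$, and form $\zeta^0,\zeta^1$ with its terminal value. The plan $\zeta^2=\zeta-\mathcal C^\dagger\varrho(\zeta,p)$ satisfies $\mathcal C\zeta^2=b$ and $\zeta^2=\zeta+o(\|p\|)$. Optimality of $\zeta^0$, together with $J(\zeta)\le J(\zeta^1)$, gives
$$
J(\zeta^2-\zeta^0)=J(\zeta^2)-J(\zeta^0)\le o(\|p\|^2).
$$
On $\ker\mathcal C$, the form $J$ is uniformly positive definite, because $Q\succ0$ and $B$ is injective. The claim follows. ∎

### C. The exact stability test

**Theorem 2 (Horizon-uniform stability).** Let Assumption 1 hold, with control-affine subsystems, $\nu=1$, costs (9), and any fixed gains $\gamma_{ij}\ge0$. The following are equivalent.

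**(a)** The scheme is stable for all large $M$, with the constants $r,C,\sigma$ of Definition 1 independent of $M$.

**(b)** There are $C$ and $\sigma<1$ such that $\|\mathcal T_M^t\|\le C\sigma^t$ for all $t\ge0$ and all large $M$.

**(c)** Every $\kappa$ with $|\kappa|\le1$ is regular.

In particular, the validity of (a) does not depend on the gains $\gamma_{ij}$.

*Proof.* (c)⇒(a). By compactness, Lemma 6 applies on a disc $|\kappa|\le1/\sigma_0$ with $\sigma_0<1$. Consider the equation
$$
p-\kappa(\mathcal T_Mp+\mathcal H_M\theta)=h.
$$
It says that $p(l)=\kappa y(l+1)+h(l)$. By (12), it is equivalent to (14) with $f(l)=(\Pi Eh(l),0)$, $b_0=h(0)$ and $b_1=\theta$.

Hence $(I-\kappa\mathcal T_M)^{-1}$ exists and is uniformly bounded on the disc. Moreover, $\|p(0)\|\le Ce^{-aM}\|\theta\|$ when $h=0$. Cauchy's estimates give
$$
\|\mathcal T_M^t\|\le C\sigma_0^t,\qquad \|(\mathcal T_M^t\mathcal H_M)_0\|\le Ce^{-aM}\sigma_0^t. \tag{17}
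$$

As long as $\|p^t\|\le r'$, Lemma 7 gives
$$
p^{t+1}=\mathcal T_Mp^t+\mathcal H_M\theta^t+\Delta^t,\qquad
\|\theta^t\|\le C\|x(t)\|,\quad \|\Delta^t\|\le\epsilon\|p^t\|.
$$
Suppose this holds for $t<T$, and fix $\sigma\in(\sigma_0,1)$. Let $s_x$ and $s_p$ be the maxima of $\sigma^{-t}\|x(t)\|$ and $\sigma^{-t}\|p^t\|$ over $t\le T$. Variation of constants and (17) yield
$$
s_x\le C\big(\|p^0\|+e^{-aM}s_x+\epsilon s_p\big),\qquad
s_p\le C\big(\|p^0\|+s_x+\epsilon s_p\big).
$$
For large $M$ and small $\epsilon$, these imply $s_p\le C'\|p^0\|$, with $C'$ independent of $T$ and $M$. If $\|p^0\|\le r'/C'$, induction extends the estimate to all times. Lemma 7 also gives $\|u^t\|\le C\|p^t\|$.

(a)⇒(b). Let $C_0,\sigma$ be the constants in (a), and fix $N$ with $C_0\sigma^N\le1/4$. Scale an initial packet to zero and use Lemma 7. For every real $p$, a subsequential limit gives
$$
p^{t+1}=\mathcal T_Mp^t+\mathcal H_M\theta^t,\qquad p^0=p,
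$$
with $\|\theta^t\|\le C\|p^t(0)\|$ and $\|p^t\|\le C_0\sigma^t\|p\|$ for $t\le N$.

For these finitely many $t$, the matrices $\mathcal T_M^t$ and $\mathcal T_M^t\mathcal H_M$ satisfy bounds of the form (16). In what follows, $o(1)$ refers to $M\to\infty$.

If $p$ is supported in $l\ge M/2$, then $\|p^t(0)\|=o(1)\|p\|$. The same holds for $\theta^t$, and hence
$$
\|\mathcal T_M^Np\|\le\big(\tfrac14+o(1)\big)\|p\|. \tag{18}
$$
Now let $p$ be supported in $l<M/2$. Up to errors $o(1)\|p\|$, the vector $\mathcal T_M^Np$ is supported in $l<3M/4$, while $p^N-\mathcal T_M^Np$ is supported in $l\ge3M/4$. So (18) holds again.

Splitting an arbitrary packet into its two halves gives $\|\mathcal T_M^N\|\le1/2+o(1)$. Since (16) bounds $\|\mathcal T_M\|$ uniformly, (b) follows.

(b)⇒(c). Fix $|\kappa|\le1$. By (b), the matrices $(I-\kappa\mathcal T_M)^{-1}$ are uniformly bounded. Take any sequence $\xi$, and let $\mathbf f=(f,b_0,b_1)$ be its data in (14). Put $p(l)=\kappa y(l+1)$, and let $\xi'$ solve the optimality equations for $\zeta^0(p,0)$.

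The difference $\xi-\xi'$ solves (14) at $\kappa=0$ with data $\mathbf f$. Therefore $\|\xi-\xi'\|\le C\|\mathbf f\|$. The entries of $(I-\kappa\mathcal T_M)p$ are $\kappa(y-y')(l+1)$, so $\|p\|\le C\|\mathbf f\|$. Since $\|\xi'\|\le C\|p\|$, we obtain
$$
\|\xi\|\le C\|\mathbf f\|. \tag{19}
$$
Each failure of regularity contradicts (19) as $M\to\infty$:

- If $(z\mathcal L(\kappa)-\mathcal K)\xi_0=0$ with $|z|=1$ and $\xi_0\ne0$, take $\xi(l)=\min\{l,M-l\}M^{-1}z^l\xi_0$. Its norm has order $\sqrt M$, while $\|\mathbf f\|=O(M^{-1/2})$.
- If (H1) holds and $0\ne\xi_0\in\mathcal V_s\cap\ker\pi$, take $\xi(l)=Z_s^l(I-\kappa Z_s)^{-1}\xi_0$. Then $f=0$, $b_0=0$ and $b_1\to0$.
- If (H1) holds and $0\ne\xi_0\in\mathcal V_u\cap\ker\pi$, take $\xi(l)=Z_u^{M-l}\xi_0$. Then $f=0$, $b_1=0$ and $b_0\to0$. ∎

**Remark 2.** Failure of (c) does not exclude stability at individual horizons, with constants that deteriorate as $M$ grows.

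## VI. Case studies

The first two examples have two subsystems, with $A_{11}=A_{22}=D_0$, $A_{12}=A_{21}=E_0$ and $B_i=(0,1)^\top$. In both, $(D_0\pm E_0)^2=0$, so $A^2=0$. Without state constraints, the finite-step small-gain assumption of [1] thus holds for every $M\ge2$, with zero feedback and arbitrarily small gains. Put $v=(1,0,1,0)^\top$, so that $v^\top B=0$.

### A. A deadbeat network for which one exchange always fails

Let
$$
D_0=\begin{bmatrix}0&1\\-4&0\end{bmatrix},\qquad E_0=\begin{bmatrix}2&0\\0&-2\end{bmatrix}.
$$
Then $v^\top E=2v^\top$. By (6), with one exchange the quantity $v^\top(Ap(0)-p(1))$ doubles at every sample. This holds for all $M\ge2$, all costs, all gains and all tightening radii.

The mode is excited by the packet $(x,0,\dots,0)$ for almost every $x$. If the sets $\mathcal X_i$ are bounded and $M\ge3$, feasibility is then lost in finite time. The additional hypotheses in [1] therefore cannot be deduced from its small-gain assumption. With two exchanges, (T+) and $M\ge9$, Theorem 1 gives every rate $\sigma\in(0,1)$.

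### B. A network for which no fixed stage costs work uniformly

Let
$$
D_0=\begin{bmatrix}1&1\\1/3&-1\end{bmatrix},\qquad E_0=\begin{bmatrix}0&-2\\2/3&0\end{bmatrix}.
$$
Here $(E,B)$ is controllable. Under (T+) and for $M\ge9$, periodic local costs attain every rate with one exchange.

However, $v^\top(I-D-\frac12E)=0$. Since $v^\top S=0$ and $v^\top\Pi=v^\top$, the row $(v^\top,0)$ annihilates $\mathcal L(\frac12)-\mathcal K$. Thus (H1) fails for all $Q_i,R_i$, and no costs (9) give horizon-uniform stability.

Under (T0), the same identity gives $\rho_*\ge2$. Reducing the terminal gains to zero makes stabilization impossible for every planner.

### C. Identical scalar subsystems

Let $D=dI$, $B=I$, $Q=qI$ and $R=I$, with arbitrary coupling $E$. Then Theorem 2(a) holds exactly when
$$
\rho(E)<\min_{|1-|d||\le s\le1+|d|}\Big(s+\frac qs\Big). \tag{20}
$$

To see this, triangularize $E$. For an eigenvalue $\mu$, condition (H1) fails exactly when
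$$
|1-dz|^2+q=\kappa\mu(1-dz)
$$
for some $|z|=1$. This gives (20). Under (20), the two deflating subspaces of each scalar problem are lines, by continuity from $\kappa=0$. A decaying solution with $y(0)=0$ therefore has $y\equiv0$. It then solves the equations at $\kappa=0$ and vanishes by Lemma 6. Back substitution gives (H2) and (H3) for the network.

### D. A DC microgrid

Consider the microgrid of [1] on a connected line network, discretized by the forward Euler method with period $T$. In deviation variables,
$$
I_i^+=I_i+\frac T{L_{s,i}}(u_i-R_{s,i}I_i-V_i),\qquad
V_i^+=V_i+\frac T{C_i}\Big(I_i-\sum_{j\in\mathcal N_i}\frac{V_i-V_j}{R_{ij}}\Big).
$$
The network and its isolated subsystems are controllable. The coupling links only the unactuated voltages, so $\rho_{\rm u}(E,B)=T\rho(G)$. Here $G_{ij}=1/(C_iR_{ij})$ for neighbors, and $G_{ij}=0$ otherwise.

Under (T+) and for $M\ge4\ell+1$, one exchange can therefore stabilize this model exactly when $T\rho(G)<1$. For the two-unit parameters of [1], the condition is $T<9.6$ ms. Two exchanges remove the restriction. This threshold concerns the Euler model only; the case study in [1] uses exact sampling.

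## VII. Conclusions

For strongly connected networks with controllable subsystem linearizations and sufficiently long horizons, periodic non-cooperative costs achieve the same infimal local decay rate as any centralized planner using the same prediction exchange. With positive terminal self-gains, the only price of a single exchange is the condition on $(E,B)$. No horizon removes this condition, but a second exchange does. For control-affine networks with prescribed quadratic stage costs, horizon-uniform stability is decided by a $2n\times2n$ pencil in which the terminal gains do not appear.

We have not determined whether time-invariant trajectory costs can always replace the periodic ones in Theorem 1, or how large the constrained region of attraction can be made.
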